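# THE EFFECTS OF SIGN SYMMETRY ON APPROXIMATION RATES OF RECURRENT NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how far the known negative results for continuous-time tanh recurrent neural networks (RNNs) extend. The networks have no bias, start from the zero state and have unrestricted weights. Errors are uniform over time and over bounded Lipschitz scalar inputs. For targets with fading memory, parity is the only obstruction to approximation. However, sign symmetry also limits the *rate* of approximation for odd targets, and we determine this rate in two settings. For almost every contractive leaky tanh RNN with biases, approximating its odd part to error $\epsilon$ takes $\Theta(\epsilon^{-1/2})$ bias-free neurons, while a fixed width suffices with a bias. For a family of homogeneous functionals with positive, smoothly decaying memory kernels, the optimal error equals, up to constants, the quantization error of the kernel. In particular, a cubic target with memory $s^{-1-\omega}$, $0<\omega\le1$, takes $\Theta(\epsilon^{-1/\omega})$ neurons without a bias and $O(\log^2(1/\epsilon))$ with one.

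## 1 INTRODUCTION

A recurrent neural network represents a relationship between sequences through a hidden state of finite dimension. A basic question is how large this dimension must be. For linear RNNs and linear targets, Li et al. (2021) bound it in terms of the smoothness and memory of the target.

Anonymous (n.d.) extends these bounds to the network $\dot h=\tanh(Wh+Ux)$, $h_0=0$, and gives two kinds of negative results. First, certain homogeneous and statistical functionals cannot be approximated. Second, linear targets approximated with bounded weights and special, uniformly stable recurrent matrices must have exponentially decaying memory. This leaves open which nonlinear targets can be approximated, how fast, and whether memory remains an obstacle when the weights are unrestricted.

The answers in this paper come from one feature of that model. It has no bias, so reversing the sign of the input reverses the sign of *every* hidden coordinate. An odd target may nevertheless need to remember an even quantity, such as the energy of the past input. No single neuron can hold this quantity, and we determine how many are needed to hold it approximately.

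Our contributions, for bounded Lipschitz inputs and unrestricted weights, are:

1. The network approximates every odd target with fading memory, including those that are homogeneous of odd degree (Theorem 4.1).
2. Sign symmetry imposes sharp rates even on odd targets.
    - For the odd part of almost every contractive leaky tanh RNN with biases, the optimal error at width $m$ is $\Theta(m^{-2})$ (Theorem 4.2).
    - For $x_t^k\int\rho(s)x_{t-s}^q\,ds$, with $k$ odd, $q$ even and $\rho$ positive and smoothly decaying, it is comparable to the quantization error of $\rho$ (Theorem 4.3).
3. These homogeneous targets obey an inverse approximation theorem with no assumption on the weights. For power-law memory, it gives an exponential separation between networks with and without a bias (Theorem 4.4).

**Organization.** Section 2 discusses earlier work, Section 3 fixes the setting, and Section 4 states the results and explains the constructions. Complete proofs are in Appendix A.

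## 2 RELATED WORK

The closest work is Anonymous (n.d.), whose model and error criterion we use. Wang et al. (2024) extend its inverse theorem to nonlinear targets, assuming bounded weights and stability under weight perturbations. Song (2026) proves that $\Theta(\log^2(1/\epsilon))$ linear states are needed for power-law memory in forecast risk, and gives an obstruction for uniformly contractive nonlinear recurrences. Our lower bounds allow nonlinear and unstable approximants.

Universality for fading-memory targets goes back to Boyd & Chua (1985). For recurrent networks with biases, see Grigoryeva & Ortega (2018). Herteux & Räth (2020) show that bias-free tanh reservoirs are odd, hence not universal, and compare remedies numerically, including biases and quadratic readouts. Theorem 4.1 is a short combination of their observation with the Boyd–Chua argument. Our main contribution is the matching rates, for which we know of no precedent. The lower bounds also show that no readout substitutes for a bias at equal width.

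Several tools are classical. Antipodal arguments are standard for nonlinear widths (DeVore et al., 1989), and our sphere of signed partitions is that of Hobby & Rice (1965). Multiplication by expanding an activation function is well known (see Yarotsky, 2021). Our transport equation is the adiabatic transport of Kato (1950). For quantization errors, see Graf & Luschgy (2000).

## 3 PROBLEM FORMULATION AND PRIOR RESULTS ON TANH RNNS

**Inputs and targets.** Let $\mathcal X$ be the set of 1-Lipschitz functions $x:\mathbb R\to[-1,1]$ that vanish for $t\le0$. For a sequence of functionals $H=\{H_t\}$, put

$$\|H\|=\sup_{t\ge0}\sup_{x\in\mathcal X}|H_t(x)|.$$

Anonymous (n.d.) uses $C^1$ inputs with slope at most $K$ that are constant after some time $T$. We normalize $K=1$ by rescaling time, and we allow every $T$. Our functionals are causal and continuous, so these inputs give the same supremum as $\mathcal X$.

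The odd and even parts of $H$ are $H_t^{\rm odd}(x)=\frac12(H_t(x)-H_t(-x))$ and $H^{\rm even}=H-H^{\rm odd}$.

**Definition 3.1** *Let $\mathcal P$ be the compact space of 1-Lipschitz maps $[0,\infty)\to[-1,1]$, under locally uniform convergence. A target has **fading memory** if $H_t(x)=\Phi(s\mapsto x_{t-s})$ for a continuous function $\Phi$ on $\mathcal P$.*

**The RNN architecture.** A network of width $m$ is

$$\dot h_t=\tanh(Wh_t+Ux_t),\qquad h_0=0\in\mathbb R^m,\qquad \widetilde H_t(x)=c^\top h_t. \tag{1}$$

For real $m\ge0$, let $R_m(H)$ be the infimum of $\|H-\widetilde H\|$ over networks of width at most $m$. Width zero gives the zero functional. Define $R_m^{\rm bias}(H)$ in the same way, allowing a bias vector inside the activation. For a kernel $\rho\in L^1[0,\infty)$, put

$$R_m^{\rm lin}(\rho)=\inf\int_0^\infty|\rho(s)-c^\top e^{As}B|\,ds,$$

where the infimum is over vectors $c,B$ and Hurwitz matrices $A$ of size at most $m$.

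We write $|\cdot|$ for Euclidean and Frobenius norms. Constants $C$, and those implicit in $\asymp$, may depend on the target but not on $m$.

**Prior results.** For linear targets whose kernels have $\alpha$ exponentially decaying derivatives, Theorem 4.2 of Anonymous (n.d.) gives $R_m=O(m^{-\alpha})$. Its Propositions 4.1 and 4.2 state that some homogeneous functionals of degree $p>1$, and some statistical functionals, have $\inf_mR_m>0$.

## 4 MAIN RESULTS

We first identify the approximable targets (Section 4.1). We then determine rates (Sections 4.2 and 4.3) and their consequences for memory (Section 4.4).

### 4.1 Approximation of odd functionals by tanh RNNs

**Theorem 4.1 (Distance to the hypothesis space)** *If $H$ has fading memory, then $\lim_{m\to\infty}R_m(H)=\|H^{\rm even}\|$.*

The proof is in Appendix A.3.

**Remark 4.1** *The two propositions just quoted hold as existence statements, because quadratic examples are even. However, Remark A.3 of Anonymous (n.d.) extends the argument to every degree $p>1$, and Theorem 4.1 shows that this fails for odd-degree targets with fading memory. That argument sets the tolerance using $|H_t(x)|$, and then chooses $t$ depending on the network obtained for this tolerance.*

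### 4.2 Approximation of RNNs with biases by RNNs without biases

**Definition 4.1** *A **contractive system** is a target $H_t(x)=c^\top\xi_t$ with $\dot\xi=F(\xi,x)$ and $\xi_0=0\in\mathbb R^D$. Here $F$ is a finite composition of affine maps, products and tanh, $F(0,0)=0$, and for some $\lambda\in(0,1]$,*

$$\langle F(\xi,x)-F(\xi',x),\xi-\xi'\rangle\le-\lambda|\xi-\xi'|^2\qquad(|x|\le1).$$

The main example is the leaky RNN with biases

$$\dot\xi=-\xi+\tanh(W\xi+Ux+\beta),\qquad\|W\|_2<1, \tag{2}$$

started at its zero-input equilibrium, which we translate to the origin. Below, the matrix $F_{\xi x}$ and the vector $F_{xx}$ are second derivatives at $(0,0)$.

**Theorem 4.2 (Cost of removing the bias)** *Let $H$ be a contractive system.*

1. *There is a finite $m_0$ with $R_{m_0}^{\rm bias}(H^{\rm odd})=0$.*
2. *For all $m\ge1$, $R_m(H^{\rm odd})\le Cm^{-2}$.*
3. *If $c^\top F_{\xi x}F_{xx}\ne0$, then $R_m(H^{\rm odd})\asymp m^{-2}$. For each $D\ge1$, this condition holds for almost every $(W,U,\beta,c)$ in (2).*

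The proof is in Appendix A.4. As an example, take the two-neuron network

$$\dot\xi^\pm=-\xi^\pm+\tanh(\tfrac12\xi^\pm\pm x+1),\qquad y=\xi^+-\xi^-,$$

started at equilibrium. It is analytic and exponentially stable, and its output is odd. Still, model (1) needs $\Theta(\epsilon^{-1/2})$ neurons to approximate it. Thus arbitrarily high smoothness does not give arbitrarily high rates, as it does for linear targets.

### 4.3 Approximation of homogeneous functionals by tanh RNNs

For integers $k\ge0$ and $q\ge1$, consider the homogeneous functional of degree $p=k+q$,

$$H_t^\rho(x)=x_t^k\int_0^\infty\rho(s)\,x_{t-s}^q\,ds,\qquad\rho\in L^1. \tag{3}$$

The case $k=0$ is the monomial functional of Anonymous (n.d.).

**Definition 4.2** *The **quantization error** of a kernel $\rho\ge0$ is*

$$Q_m(\rho)=\inf_{S\subset\mathbb R,\ |S|\le m}\int_1^\infty\rho(s)\min\{1,\operatorname{dist}(s,S)\}^q\,ds.$$

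*A kernel is **smoothly decaying** if it is positive, nonincreasing, integrable and $C^{q+1}$, with $|\rho^{(j)}(s)|\le C(1+s)^{-j}\rho(s/2)$ for $j\le q+1$.*

Examples include decaying exponentials and the power laws $\rho_\omega(s)=\omega(1+s)^{-1-\omega}$, $\omega>0$.

**Theorem 4.3 (Approximation rate of homogeneous functionals)** *For every integer $m\ge1$:*

1. *If $p$ is even, then $R_m(H^\rho)=\|H^\rho\|$.*
2. *If $k$ is even and $q$ is odd, then $R_{m+4p}(H^\rho)\le R_m^{\rm lin}(\rho)$.*
3. *If $k$ is odd and $q$ is even, then $R^{\rm bias}_{m+4p+6}(H^\rho)\le R_m^{\rm lin}(\rho)$. If, in addition, $\rho$ is smoothly decaying, then*

$$\tfrac12Q_{m+2}(\rho)\le R_m(H^\rho)\le C\,Q_{m+2}(\rho). \tag{4}$$

*The lower bound in (4) needs only $\rho\ge0$.*

**Corollary 4.1** *Let $k$ be odd and $q$ even. As $m\to\infty$,*

$$R_m(H^\rho)\asymp\begin{cases}m^{-q},&\rho(s)=e^{-s},\text{ or }\rho=\rho_\omega\text{ with }\omega>q,\\ m^{-q}(\log m)^{q+1},&\rho=\rho_q,\\ m^{-\omega},&\rho=\rho_\omega\text{ with }\omega<q.\end{cases}$$

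The proofs are in Appendices A.5 and A.6. Two similar cubic targets therefore behave very differently. Thirteen neurons approximate $\int e^{-s}x_{t-s}^3\,ds$ to every accuracy, while $x_t\int e^{-s}x_{t-s}^2\,ds$ needs $\Theta(\epsilon^{-1/2})$.

The lower bounds rest on the Borsuk–Ulam theorem. Some zigzag input with at most $m$ interior zeros returns the whole hidden state exactly to zero. The network then cannot distinguish it from the zero input, although its energy is positive.

The upper bounds show that this is essentially the only loss. We build a linear filter $z_t\in\mathbb R^N$, called the *carrier*, which is small only when the recent input is $O(1/N)$. An even scalar $e_t$ is stored as the odd vector $e_tz_t/|z_t|$, and a skew-symmetric feedback rotates this vector along with the carrier. Information is lost only when the carrier is small, and then there is little to lose. To do the arithmetic with $O(N)$ neurons, we use the sign of one carrier coordinate as a temporary bias.

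### 4.4 Inverse approximation of homogeneous functionals by tanh RNNs

**Theorem 4.4 (Inverse approximation theorem)** *Let $k$ be odd, $q$ even, and $\rho\ge0$ integrable and nonincreasing. For every integer $m\ge1$,*

$$\int_{2m+5}^\infty\rho(s)\,ds\le2R_m(H^\rho).$$

*In particular, let $\rho=\rho_\omega$ with $0<\omega\le1$, and let $0<\epsilon\le\frac12$. Error $\epsilon$ in model (1) requires*

$$m\ge\tfrac12(2\epsilon)^{-1/\omega}-3.$$

*With a bias, width $4p+C\omega^{-1}\log^2(1/\epsilon)$ suffices, where $C$ is absolute.*

The proof is in Appendix A.6. Li et al. (2021) obtained growth of order $\epsilon^{-1/\omega}$ as an upper bound for linear targets, and asked for a lower bound exponential in $1/\omega$. Theorem 4.4 gives such a bound for cubic targets in model (1).

**Remark 4.2** *The lower bounds in Theorem 4.2, in (4) and in Theorem 4.4 come from two inputs that lead to identical states. They therefore hold for every system $\dot h=f(h,x)$, $h_0=0$, with $f$ Lipschitz and $f(-h,-x)=-f(h,x)$, and for every readout $g(t,h_t,x_t)$. This includes leaky and stacked bias-free tanh networks, with $m$ the total state dimension.*

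## 5 CONCLUSION

For fading-memory targets, parity decides which functionals a bias-free tanh RNN can approximate. For the two target families studied here, the cost of storing even quantities decides how fast. Our upper bounds count neurons only: the constructions use large weights and singular recurrent matrices, and we make no claim about training. The long-memory lower bounds use inputs whose duration grows with the width.

## REFERENCES

Anonymous. The effects of nonlinearity on approximation capacity of recurrent neural networks. Manuscript under double-blind review, n.d.

S. Boyd and L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Transactions on Circuits and Systems*, 32:1150–1161, 1985.

R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 63:469–478, 1989.

S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

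L. Grigoryeva and J.-P. Ortega. Echo state networks are universal. *Neural Networks*, 108:495–508, 2018.

J. Herteux and C. Räth. Breaking symmetries of the reservoir equations in echo state networks. arXiv:2010.07103, 2020.

C. R. Hobby and J. R. Rice. A moment problem in $L_1$ approximation. *Proceedings of the AMS*, 16:665–670, 1965.

T. Kato. On the adiabatic theorem of quantum mechanics. *Journal of the Physical Society of Japan*, 5:435–439, 1950.

Z. Li, J. Han, W. E, and Q. Li. On the curse of memory in recurrent neural networks: Approximation and optimization analysis. In *ICLR*, 2021.

Y. Song. The cost of long memory: State, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.

S. Wang, Z. Li, and Q. Li. Inverse approximation theory for nonlinear recurrent neural networks. In *ICLR*, 2024.

D. Yarotsky. Elementary superexpressive activations. In *ICML*, 2021.

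# A THEORETICAL RESULTS AND PROOFS

## A.1 CLASSICAL RESULTS

Besides the theorems of Stone–Weierstrass and Dini, we use the following.

- **Borsuk–Ulam.** A continuous odd map from the unit sphere of a norm on $\mathbb R^{m+1}$ to $\mathbb R^m$ has a zero.
- **Jackson.** If $f\in C^\alpha[0,1]$ and $n\ge1$, some polynomial of degree less than $n$ is uniformly within $C_\alpha\|f\|_{C^\alpha}n^{-\alpha}$ of $f$.

## A.2 PROOFS OF PRELIMINARY PROPOSITIONS AND LEMMAS

**Lemma A.1 (Erased inputs)** *Let $T>0$, and let $\Theta:\mathcal X\to\mathbb R^m$ be odd and continuous in the supremum norm. There are a set $S\subset[0,T]$ of at most $m+2$ points, including $0$ and $T$, and an input $x\in\mathcal X$ supported in $[0,T]$, such that $\Theta(x)=0$ and $|x_t|=\min\{1,\operatorname{dist}(t,S)\}$ on $[0,T]$.*

*Proof.* For $a\in\mathbb R^{m+1}$ with $\sum|a_j|=T$, cut $[0,T]$ into consecutive intervals of lengths $|a_j|$. Let $S$ be their endpoints. On the $j$-th interval put $x_t=\operatorname{sign}(a_j)\min\{1,\operatorname{dist}(t,S)\}$. This input is an odd function of $a$. It is also continuous in $a$, since the height on an interval tends to zero with its length. Apply Borsuk–Ulam. □

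We use this lemma with the probe $\pi_t=\min\{1,(t-T)_+\}$. If $h_T(x)=0$, then $x+\pi$ and $\pi$ give the same hidden state from time $T$ on. Hence, for any target,

$$2\|H-\widetilde H\|\ge|H_t(x+\pi)-H_t(\pi)|\qquad(t\ge T). \tag{5}$$

We turn to the constructions. A vector signal $v$ is *$L$-admissible* if $v_0=0$, $|v|\le L$ and $v$ is $L$-Lipschitz. An odd continuous map $f$ has *cost at most $n$* if the following holds for all $L,\eta>0$. There is a network (1) of width at most $n$, with input $v$, and a linear function of $(h_t,v_t)$ that stays within $\eta$ of $f(v_t)$ for all $t\ge0$ and all $L$-admissible $v$.

**Lemma A.2 (Elementary costs)** *Linear maps have cost zero. Costs are subadditive under composition and parallel evaluation, and bounds on cost pass to locally uniform limits. The function tanh costs at most $2$. A monomial of odd degree $p$, in any number of variables, costs at most $4(p-1)$.*

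*Proof.* Every neuron has speed at most one, so the outputs of an approximating network are $L'$-admissible for some $L'$. To compose two maps, first choose the inner network, using the uniform continuity of the outer map on bounded sets. Then choose the outer network for $L'$. The other general claims are immediate.

For tanh, take $\dot h_1=\tanh v$ and $\dot h_2=\tanh(\kappa w)$, where $w=\Lambda(h_1-h_2/\kappa)$. Then

$$\dot w=\Lambda\big(\tanh v-\kappa^{-1}\tanh(\kappa w)\big).$$

For small $\kappa$ the interval $|w|\le2$ is invariant. Thus $\dot w=\Lambda(\tanh v-w+O(\kappa^2))$, and $|w-\tanh v|\le L/\Lambda+O(\kappa^2)$.

Since $3(\kappa v-\tanh\kappa v)/\kappa^3\to v^3$, a cube costs at most 2. The identity

$$24abc=(a+b+c)^3-(a+b-c)^3-(a-b+c)^3-(-a+b+c)^3$$

shows that a triple product costs at most 8. A monomial of odd degree $p$ takes $(p-1)/2$ triple products. □

**Lemma A.3 (Feedback)** *Let $f(w,v)\in\mathbb R^D$, with $w\in\mathbb R^D$, have cost at most $n$. For all $L,\eta>0$, there are a network of width at most $n+D$ and a linear function $w$ of its state with the following property. For every $L$-admissible $v$, we have $|\dot w-f(w,v)|\le\eta$ until $|w|$ first reaches $L$.*

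*Proof.* Let $M$ bound $|f|$ on $|w|,|v|\le L$. Choose a network whose output $g$ tracks $f$ within $\min\{1,\eta/2\}$ on $(2L+M+2)$-admissible signals. Add neurons $\dot h'=\tanh(\kappa g)$ and feed back $w=h'/\kappa$. Then $|\dot w|\le|g|$.

While $|w|\le L$ and $|g|\le M+2$, the signal $(w,v)$ is admissible, so causality gives $|g|\le M+1$. By continuity, $|g|$ cannot reach $M+2$ while $|w|\le L$. Finally, $|\dot w-g|\le\kappa^2(M+1)^3\le\eta/2$ for small $\kappa$. □

Call a system *robust* if its solutions from zero are bounded, and a perturbation of size $\eta$ in its right-hand side changes them by $o(1)$ as $\eta\to0$. Both conditions are to hold uniformly in time and input. Lemma A.3 tracks a robust system to every accuracy for all time.

In particular, a Hurwitz linear filter of dimension $J$ takes $J$ neurons. One extra neuron, acting as a fast low-pass filter, turns any bounded signal that is linear in $(h,x)$ into a readout $c^\top h$, with arbitrarily small error.

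A *program of length $\sigma$* is a sequence of $\sigma$ steps. Each step applies a binary product, tanh, or $r\mapsto\max(r,a)^{-1/2}$ with a constant $a>0$, to affine combinations of the inputs and earlier values. Its outputs are also such affine combinations. Programs may use additive constants, and they define locally Lipschitz maps.

**Lemma A.4 (A sign as a bias)** *Let $\Psi(v)\in\mathbb R^D$ be odd and computed by a program of length $\sigma$. Let $u$ be a coordinate of $v$. For every $\epsilon>0$, the map $\tanh^2(u/\epsilon)\Psi(v)$ costs at most $C(\sigma+D)$, with $C$ absolute.*

*Proof.* Let $\phi_\kappa(r)$ be the solution $w$ of $\kappa w+r^2w|w|=r$. It is odd and $C^1$. As $\kappa\to0$, it tends to $r^{-1/2}$ locally uniformly on $(0,\infty)$.

Since $w|w|$ is a locally uniform limit of $w^2\tanh(w/\kappa')$, the map $\Lambda(r-\kappa w-r^2w|w|)$ costs at most 18. Its derivative in $w$ is at most $-\Lambda\kappa$. Hence, for fixed $\kappa$ and $L$, the feedback system of Lemma A.3 tracks $\phi_\kappa(r_t)$ with error $O(1/\Lambda)$. So $\phi_\kappa$ costs at most 19.

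Also, $|r|$ is a uniform limit of $r\tanh(r/\kappa')$. Therefore $\Psi$ is a locally uniform limit of maps $\Psi'$ computed in at most $3\sigma$ steps using only products, tanh and $\phi_\kappa$.

In such a computation, introduce a variable $b$. Replace each additive constant $\beta$ by $\beta b$, and each product $aa'$ by $baa'$. The resulting map $\Psi^\sharp(v,b)$ is odd, costs $O(\sigma)$, and satisfies

$$\Psi^\sharp(v,1)=\Psi'(v),\qquad\Psi^\sharp(v,-1)=-\Psi'(-v). \tag{6}$$

Both values approximate $\Psi(v)$, because $\Psi$ is odd. The map $\tanh^2(u/\epsilon)\Psi^\sharp(v,\tanh(u/\epsilon'))$ costs $O(\sigma+D)$. As $\epsilon'\to0$ it converges locally uniformly to $\tanh^2(u/\epsilon)\Psi^\sharp(v,\operatorname{sign}u)$, since the prefactor vanishes at $u=0$. Now let $\Psi'\to\Psi$. □

For $N\ge1$ and $\theta\ge1$, define the *carrier* $z=(z^{(1)},\dots,z^{(N)})$, started from zero, by

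$$\theta\dot z^{(j)}=z^{(j-1)}-(j+1)z^{(j)},\qquad z^{(0)}=x. \tag{7}$$

Each coordinate is bounded by 1. Write $u=z^{(N)}$.

**Lemma A.5 (The carrier)**

1. *There are an absolute constant $C$ and a number $\delta=\delta(N,\theta)>0$ such that $|z_t|\le\delta$ implies $|x_{t-s}|\le C\theta e^{s/\theta}/N$ for all $s\ge0$.*
2. *As $\epsilon\to0$, $\ \sup_{x\in\mathcal X}\sup_t\int_t^{t+1}|z_s|\big(1-\tanh^2(u_s/\epsilon)\big)\,ds\to0$.*

*Proof.* (1) Put $\varphi(r)=r\,x_{t+\theta\log r}$ on $(0,1]$. This function is $2\theta$-Lipschitz. The kernel of $z^{(j)}$ is a combination of $e^{-2s/\theta},\dots,e^{-(j+1)s/\theta}$ with nonzero last coefficient. Hence the moments

$$\int_0^1r^i\varphi(r)\,dr=\theta^{-1}\int_0^\infty e^{-(i+2)s/\theta}x_{t-s}\,ds,\qquad0\le i<N,$$

are linear functions of $z_t$.

Let $l$ be the largest odd integer with $4(l-1)<N$, so that $l\ge N/8$. For $r_0\in(0,1]$ put

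$$P(r)=\left(\frac{\sin(l\arcsin(r-r_0))}{r-r_0}\right)^4.$$

This is a polynomial of degree less than $N$. It is at most $\min\{l^4,|r-r_0|^{-4}\}$, and at least $(2l/\pi)^4$ when $|r-r_0|\le1/l$. Thus $\int_0^1P\ge l^3/C$ and $\int_0^1|r-r_0|P\le2l^2$. It follows that

$$\left|\varphi(r_0)-\frac{\int P\varphi}{\int P}\right|\le\frac{C\theta}{N}.$$

The quotient is linear in $z_t$, with coefficients bounded uniformly in $r_0$. Choose $\delta$ so that its absolute value is at most $1/N$ when $|z_t|\le\delta$, and take $r_0=e^{-s/\theta}$.

(2) A Lipschitz function has zero derivative almost everywhere on its zero set. By (7), $z^{(j-1)}=0$ almost everywhere on $\{z^{(j)}=0\}$. By induction, $z=0$ almost everywhere on $\{u=0\}$. So the integral decreases to zero along each trajectory.

The solutions $(x,z)$ of (7) on $[0,1]$, with $x$ 1-Lipschitz and all coordinates bounded by 1, form a compact set in the uniform norm. The integral is continuous on this set, so Dini's theorem makes the convergence uniform. □

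**Proposition A.1 (Simulation)** *Let $z$ be a carrier of dimension $N$. Consider a robust system*

$$\dot w=\mathcal A(w,x)+\Psi_1(w,x,z),\qquad y=\mathcal C(w,x)+\Psi_2(w,x,z),\qquad w_0=0\in\mathbb R^D.$$

*Suppose $\mathcal A,\mathcal C$ are linear, and $\Psi=(\Psi_1,\Psi_2)$ is odd, vanishes at $z=0$, and has a program of length $\sigma$. Then networks (1) of width $C(N+D+\sigma)$, with $C$ absolute, approximate $y$ to every accuracy.*

*Proof.* First regard $w$ as an arbitrary $L$-admissible signal, and fix $\eta>0$. The signal $\psi_t=\Psi(w_t,x_t,z_t)$ is uniformly Lipschitz and satisfies $|\psi_t|\le C_{L,\Psi}|z_t|$. Choose $\Lambda$ so that $\Lambda\int_0^te^{-\Lambda s}\psi_{t-s}\,ds$ is within $\eta$ of $\psi_t$. By Lemma A.5(2), we can then choose $\epsilon$ so that replacing $\psi$ by $\tanh^2(u/\epsilon)\psi$ changes this average by at most $\eta$.

The modified average can be tracked to every accuracy. Use $N$ neurons for $z$, Lemma A.4 for the integrand, and $D+1$ neurons for the averaging. We obtain a network of the stated width, with inputs $(w,x)$, that tracks $\psi$ within $3\eta$.

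This tracking property is all that the proof of Lemma A.3 uses. Close the feedback loop as in that proof, apply robustness, and add the readout neuron. □

In both applications of this proposition we take $\delta$ from Lemma A.5 and set

$$n=\frac{z}{\max(|z|,\delta)},\qquad\nu=\frac{\dot z}{\max(|z|,\delta)},\qquad\Omega=\nu n^\top-n\nu^\top. \tag{8}$$

Here $\dot z$ denotes the linear function of $(x,z)$ given by (7). The vectors $n,\nu$ are odd and $|n|\le1$. The matrix $\Omega$ is even and skew-symmetric. Both $n$ and $\Omega$ vanish at $z=0$. Computing $n$ and $\nu$, or applying $\Omega$ to a vector, takes $O(N)$ program steps. Direct differentiation gives

$$|n|=1\quad\text{and}\quad\dot n=\Omega n\qquad\text{when }|z|>\delta. \tag{9}$$

For a given $t$, let $t^*$ be the last time in $[0,t]$ at which $|z|\le\delta$. It exists because $z$ starts from zero.

## A.3 PROOF OF THEOREM 4.1

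*Proof.* Every network is odd, so

$$2H_t^{\rm even}(x)=(H_t-\widetilde H_t)(x)+(H_t-\widetilde H_t)(-x).$$

This gives $R_m(H)\ge\|H^{\rm even}\|$.

The linear functionals $\int_0^\infty e^{-js}x_{t-s}\,ds$, $j\ge1$, are continuous on $\mathcal P$ and separate its points. By Stone–Weierstrass, polynomials in them approximate $\Phi$. The odd parts of these polynomials approximate $H^{\rm odd}$, and Lemmas A.2 and A.3 approximate each such odd part by networks. Hence $\lim_mR_m(H)\le\|H-H^{\rm odd}\|$. □

## A.4 PROOF OF THEOREM 4.2

***Proof of part 1.*** The biased neuron $\dot h=\tanh(1-\Lambda h)$ gives an admissible signal $b=\Lambda h$ with

$$0\le1-b_t\le e^{-\Lambda t/2}. \tag{10}$$

Form $F^\sharp(\xi,x,b)$ as in (6). It is smooth, has finite cost, and equals $F$ at $b=1$. Lemma A.3 gives a network of fixed width with $\dot w=F(w,x)+O(\eta+e^{-\Lambda t/2})$ while $w$ stays in a fixed large ball. Contraction gives $|w-\xi|=O(\eta+1/\Lambda)$, so $w$ never leaves that ball. Two copies, driven by $x$ and $-x$, approximate $H^{\rm odd}$. □

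For the remaining parts put $A=F_\xi(0,0)$ and $B=F_x(0,0)$. Let $\dot\ell=A\ell+Bx$, $\ell_0=0$, be the linearized response. Contraction implies $\|e^{At}\|_2\le e^{-\lambda t}$.

***Proof of part 2.*** Put $v=(\ell,x)$, $\zeta^\pm=\xi(\pm x)\mp\ell$, and

$$G(\zeta,v)=F(\ell+\zeta,x)-A\ell-Bx+\lambda\zeta.$$

Then

$$\dot\zeta^\pm=-\lambda\zeta^\pm+G(\zeta^\pm,\pm v),\qquad H^{\rm odd}=c^\top\ell+\tfrac12c^\top(\zeta^+-\zeta^-).$$

Moreover, $\langle G(\zeta,v)-G(\zeta',v),\zeta-\zeta'\rangle\le0$, and $|G(0,v)|\le C|v|^2$ on the bounded range of $v$.

Take a carrier with $\theta=4/\lambda$. Put $n^\pm=(n,\pm|n|^2)/\sqrt2\in\mathbb R^{N+1}$, and extend $\Omega$ by a zero row and column. For a matrix $w\in\mathbb R^{D\times(N+1)}$, started from zero, consider

$$\dot w=-\lambda w+w\Omega^\top+\sum_\pm G(wn^\pm,\pm v)(n^\pm)^\top,\qquad y=c^\top\ell+\tfrac12c^\top w(n^+-n^-). \tag{11}$$

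Negating $(w,v,z)$ sends $n^\pm$ to $-n^\mp$, so (11) is odd. Its nonlinear terms vanish at $z=0$ and have a program of length $O(N)$.

By skew-symmetry of $\Omega$ and the inequality for $G$, any two solutions for the same input approach each other at rate $\lambda$. Since $\ell$ is a stable filter and $G$ is locally Lipschitz, the system for $(\ell,w)$ is robust. Proposition A.1 therefore simulates it with $O(N)$ neurons.

It remains to compare $y$ with $H^{\rm odd}$. The same contraction estimate gives

$$|w_t|+|\zeta_t^+|+|\zeta_t^-|\le C\int_0^\infty e^{-\lambda s}|v_{t-s}|^2\,ds. \tag{12}$$

By Lemma A.5(1), $|x_{t^*-s}|\le Ce^{\lambda s/4}/N$. Convolution with $e^{As}B$ gives the same bound for $\ell$. So (12) is $O(N^{-2})$ at time $t^*$. This bounds the output error if $t^*=t$.

If $t^*<t$, then on $(t^*,t]$ the vectors $n^\pm$ are orthonormal and $\dot n^\pm=\Omega n^\pm$, by (9). Consequently $\bar w=\sum_\pm\zeta^\pm(n^\pm)^\top$ solves (11) there, and its output is exactly $H^{\rm odd}$. By contraction,

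$$|w_t-\bar w_t|\le|w_{t^*}-\bar w_{t^*}|\le CN^{-2}.$$

Thus $\|y-H^{\rm odd}\|\le CN^{-2}$. Take $N$ proportional to $m$, and use the zero network for small $m$. □

***Proof of part 3.*** Fix a small $t_1\in(0,1)$. Let $Y^\pm(\xi)$ be the output at time $t_1$ when the system starts from $\xi$ and receives the input $\pm t$. These functions are smooth.

The trajectories from zero are $O(t^2)$. Their Jacobians with respect to the initial state therefore satisfy

$$\dot Z^\pm=(A\pm tF_{\xi x}+O(t^2))Z^\pm,\qquad Z_0^\pm=I.$$

Hence $Z_t^+-Z_t^-=t^2F_{\xi x}+O(t^3)$. For small $t_1$,

$$\Gamma:=\langle\nabla Y^+(0)-\nabla Y^-(0),F_{xx}\rangle=t_1^2\,c^\top F_{\xi x}F_{xx}+O(t_1^3)\ne0.$$

Now take any network of width $m$, and let $T\le1$. Apply Lemma A.1 to $\Theta=(h_T,\ell_T)\in\mathbb R^{m+D}$. The resulting input consists of at most $m+D+1$ triangles. By convexity, its energy $E=\int_0^Tx_t^2\,dt$ satisfies

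$$\frac{T^3}{12(m+D+1)^2}\le E\le T^3.$$

On $[0,T]$ we have $|x|\le T$ and $|\xi(\pm x)|\le C\int|x|\le C\sqrt{TE}$. Taylor's formula gives

$$\dot\zeta^\pm=A\zeta^\pm+\tfrac12F_{xx}x^2+O(|\xi|^2+|\xi||x|+|x|^3).$$

The remainder has integral $O(TE)$. Since $\ell_T=0$, both signs give

$$\xi_T(\pm x)=\tfrac12E\,(F_{xx}+O(T)).$$

Expanding $Y^\pm$ at zero, we obtain

$$H^{\rm odd}_{T+t_1}(x+\pi)-H^{\rm odd}_{T+t_1}(\pi)=\tfrac14E\,(\Gamma+O(T)).$$

The implied constants depend only on the target and $t_1$. Fix $T$ so that the error term is at most $|\Gamma|/2$. Then (5) gives $R_m(H^{\rm odd})\ge m^{-2}/C$.

For (2), let $\xi^*$ be the equilibrium and put $a=W\xi^*+\beta$. Then

$$c^\top F_{\xi x}F_{xx}=\sum_{i,j}c_i\tanh''(a_i)\,U_iW_{ij}\tanh''(a_j)\,U_j^2.$$

This is real analytic on the connected parameter set $\|W\|_2<1$. It is positive at $W=I/2$ and $U=\beta=c=(1,\dots,1)^\top$. Its zero set therefore has measure zero. □

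## A.5 PROOF OF THEOREM 4.3

***Proof of parts 1 and 2, and of the bound with a bias.*** Part 1 follows from Theorem 4.1 and the zero network.

For part 2, compute $x^q$, apply a linear filter of dimension $m$ with output $e$, compute $x^ke$, and read out. By Lemmas A.2 and A.3, this takes at most $4(q-1)+m+4k+1$ neurons. The error is at most the $L^1$ error of the filter, plus an arbitrarily small amount.

If $k$ is odd and $q$ is even, use the odd monomials $bx^q$ and $bx^ke$ instead, with $b$ from (10). Since $(1-b_t)|x_t|\le te^{-\Lambda t/2}\le2/\Lambda$, the additional error tends to zero. The width is at most $1+4q+m+4(k+1)+1=m+4p+6$. □

***Proof of the lower bound in (4).*** Apply Lemma A.1 to $\Theta=h_T$, and use (5) at time $T+1$, when the probe equals 1. As $q$ is even,

$$2\|H^\rho-\widetilde H\|\ge\int_1^{T+1}\rho(s)\min\{1,\operatorname{dist}(T+1-s,S)\}^q\,ds\ge Q_{m+2}(\rho)-\int_{T+1}^\infty\rho.$$

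Let $T\to\infty$. □

***Proof of the upper bound in (4).*** Running networks in parallel gives

$$R_{\sum M_i}\Big(\sum_iH_i\Big)\le\sum_iR_{M_i}(H_i) \tag{13}$$

whenever $\sum M_i$ and $\sum\|H_i\|$ are finite. In Steps 1 and 2, constants depend only on $k$ and $q$.

*Step 1: exponential sums.* Suppose $\rho$ is a linear combination of at most $J$ real decaying exponentials, and $|\rho(s)|\le\tau^{-1}e^{-s/\tau}$ with $\tau\ge1$. We claim that

$$R_M(H^\rho)\le C(\tau J/M)^q\qquad(M>0). \tag{14}$$

Write $\rho(s)=\sum_jc_je^{-\lambda_js}$, and take a carrier with $\theta=2q\tau$. For $w_j\in\mathbb R^N$, started from zero, consider

$$\dot w_j=-\lambda_jw_j+\Omega w_j+x^qn,\qquad y=x^k\sum_jc_j\langle n,w_j\rangle.$$

This system is odd, and it is robust because $\Omega$ is skew-symmetric. Its nonlinear terms vanish at $z=0$ and have a program of length $O(JN)$. Proposition A.1 simulates it with $C_1JN$ neurons.

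Let $\mathcal O(t,s)$ be the orthogonal propagator generated by $\Omega$. Variation of constants gives

$$y_t=x_t^k\int_0^t\rho(t-s)\,x_s^q\,\langle n_t,\mathcal O(t,s)n_s\rangle\,ds.$$

The inner product always lies in $[-1,1]$, and it equals 1 for $s>t^*$ by (9). Lemma A.5(1) now yields

$$|y_t-H_t^\rho(x)|\le2\int_0^\infty\tau^{-1}e^{-s/\tau}x_{t^*-s}^q\,ds\le4(C\theta/N)^q.$$

If $M\ge C_1J$, take $N=\lfloor M/(C_1J)\rfloor$. Otherwise the zero network, whose error is at most 1, proves (14).

*Step 2: one time scale.* Let $g\in C^{q+1}[0,\infty)$ be supported in $[0,2]$, with $\|g\|_{C^{q+1}}\le1$. For $\rho(s)=\tau^{-1}g(s/\tau)$ with $\tau\ge1$, we claim that

$$R_M(H^\rho)\le C\min\{1,\tau/M\}^q\qquad(M\ge0), \tag{15}$$

with the convention $1/0=\infty$.

Apply Jackson's theorem to $g(-\log r)/r$, which vanishes for $r<e^{-2}$. We get polynomials $P_j$ of degree less than $2^j$ and error at most $C2^{-j(q+1)}$. With $P_{-1}=0$,

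$$g(s)=\sum_{j\ge0}e^{-s}(P_j-P_{j-1})(e^{-s}).$$

The $j$-th term uses at most $2^j$ exponentials and is bounded by $C2^{-j(q+1)}e^{-s}$. Give it a width $M_j$ proportional to $2^{-j/(2q)}$, with $\sum M_j=M$. By (13) and (14), the total error is at most $C(\tau/M)^q\sum_j2^{-j/2}$. The zero network gives the other bound in (15).

*Step 3: all time scales.* Now let $\rho$ be smoothly decaying. Choose a smooth function $\chi$ equal to 1 on $[0,1]$ and 0 on $[2,\infty)$. Put $\chi_0=\chi$ and $\chi_i(s)=\chi(s/2^i)-\chi(s/2^{i-1})$ for $i\ge1$.

By Definition 4.2, the function $2^i(\rho\chi_i)(2^is)$ has $C^{q+1}$ norm at most $C\mu_i$, where $\mu_i=2^i\rho(2^{i-2})$. The $\mu_i$ are summable because $\rho$ is monotone and integrable. So (13) and (15) give

$$R_m(H^\rho)\le C\sum_{i\ge0}\mu_i\min\{1,2^i/M_i\}^q\qquad\text{whenever }\sum_iM_i\le m. \tag{16}$$

Let $|S|\le m+2$. For $i\ge3$ put $I_i=[2^{i-3},2^{i-2})$ and $m_i=|S\cap I_i|$. On at least half of $I_i$, the distance to $S$ is at least $|I_i|/(4m_i+4)$. Also $\rho\ge2^{-i}\mu_i$ on $I_i$. Therefore

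$$\int_1^\infty\rho(s)\min\{1,\operatorname{dist}(s,S)\}^q\,ds\ge C^{-1}\sum_{i\ge3}\mu_i\min\{1,2^i/m_i\}^q. \tag{17}$$

In (16), take $M_i=m_i/6$ for $i\ge3$ and $M_0=M_1=M_2=m/6$. These widths sum to at most $m$. The first three terms of (16) are $O(m^{-q})$. They are bounded by a constant times the term $i=3$ of (17), since $m_3\le3m$. Thus the right side of (16) is at most a constant times the left side of (17). Take the infimum over $S$. □

## A.6 PROOFS OF COROLLARY 4.1 AND THEOREM 4.4

***Proof of Corollary 4.1.*** In (16), take $M_i$ proportional to $(\mu_i2^{iq})^{1/(q+1)}$ when $2^i\le m$, and zero otherwise. This gives

$$R_m(H^\rho)\le Cm^{-q}\Big(\sum_{2^i\le m}(\mu_i2^{iq})^{1/(q+1)}\Big)^{q+1}+C\sum_{2^i>m}\mu_i.$$

For $\rho_\omega$ we have $\mu_i\asymp2^{-i\omega}$, and for $e^{-s}$ the $\mu_i$ decay faster than any geometric sequence. All the upper bounds follow.

For the lower bounds use (4) and (17). The term $i=3$ gives $m^{-q}$. For $\rho_\omega$, the first $i\ge3$ with $2^i\ge m+2$ gives $m^{-\omega}$. If $\omega=q$, at least half of the indices $3\le i\le\frac12\log_2m$ satisfy $m_i\le Cm/\log m$. Each of them contributes at least $C^{-1}(\log m/m)^q$. □

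***Proof of Theorem 4.4.*** If $|S|\le m+2$, the set where $\operatorname{dist}(s,S)<1$ has measure at most $2m+4$. Since $\rho$ is nonincreasing, $Q_{m+2}(\rho)\ge\int_{2m+5}^\infty\rho$. The first claim follows from (4). For $\rho_\omega$ this integral equals $(2m+6)^{-\omega}$, which gives the bound on $m$.

For the last claim we include a short proof of the familiar root-exponential bound on $R^{\rm lin}_m(\rho_\omega)$. Write

$$\rho_\omega(s)=\int_0^\infty\lambda e^{-\lambda s}\,d\gamma(\lambda),$$

where $\gamma$ is the Gamma probability distribution with shape $\omega$ and unit scale. For $\omega\le1$ and an integer $I\ge1$, its mass outside $(2^{-I},2^I]$ is at most $3\cdot2^{-I\omega}$.

Split this range into $2I$ intervals $(\lambda_0/2,\lambda_0]$. On each, expand

$$\lambda e^{-\lambda s}=\lambda e^{-\lambda_0s}\sum_{j\ge0}\frac{((\lambda_0-\lambda)s)^j}{j!}.$$

The terms with $j\ge J$ have total $L^1$ norm $(1-\lambda/\lambda_0)^J\le2^{-J}$. After integration in $\lambda$, the remaining terms form $e^{-\lambda_0s}$ times a polynomial of degree less than $J$. This is the kernel of a Hurwitz filter of dimension $J$. Hence

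$$R^{\rm lin}_{2IJ}(\rho_\omega)\le3\cdot2^{-I\omega}+2^{-J}.$$

Take $I=\lceil\omega^{-1}\log_2(12/\epsilon)\rceil$ and $J=\lceil\log_2(4/\epsilon)\rceil$, and apply the bound with a bias in Theorem 4.3. □
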